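# Minmax regret 1-center problem on a network with mixtures of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minmax regret 1-center problem on a network with known edge lengths, when the demands may be any convex combination of $q$ given nonnegative scenarios. The versions with finitely many scenarios and with interval demands are polynomial. With mixtures, and with $q$ part of the input, we show that the problem is NP-hard on a path. We give a fully polynomial approximation scheme on trees and a polynomial $(2+\varepsilon)$-approximation algorithm on general networks. Unless P = NP, no constant ratio below 2 is achievable, even on a cycle, where the optimal regret value cannot be approximated within any factor. For fixed $q$, the problem is polynomial.

**Key words:** Robustness, Minmax regret, 1-center location problem, Convex hull of scenarios, Approximation threshold.

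## 1 Introduction

An emergency facility usually stays in place for much longer than demand can be forecast. Planners therefore describe a few contrasting futures and look for a site that performs well in each. The future that actually occurs is likely to lie somewhere between these descriptions, and one would like the site to perform well there too.

The *absolute 1-center* of a network is a point whose largest weighted distance to a node is smallest. It was introduced by Hakimi [14], and Kariv and Hakimi [15] compute it in $O(mn\log n)$ time on a network with $n$ nodes and $m$ edges. When the weights are uncertain, the *minmax regret 1-center* minimizes the worst loss relative to the site that would have been chosen with hindsight.

Both usual models of uncertain weights lead to polynomial problems. For interval weights, the algorithm of Averbakh and Berman [5] was improved to $O(mn\log n)$ by Yu, Lin and Wang [27], and faster methods exist for paths and trees [8]. For $q$ discrete scenarios, Aloulou, Kalaï and Vanderpooten [1] gave an $O(mnq(\log n+q))$ algorithm. The NP-hardness result of Averbakh [4] concerns uncertain edge lengths on general networks.

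We ask what happens to the problem of [1] when every *mixture*, that is, every convex combination, of the scenarios may occur. If the cost is affine in the uncertain data, nothing happens: the worst regret over a polytope is attained at a vertex (see Becker, Halffmann and Schöbel [7]). This covers the 1-median, as well as uncertain coefficients of an ordered median objective [20]. The center objective is not affine in the weights, and a site can be optimal under every scenario and poor under a mixture. Mixtures of two scenarios amount to weights that vary linearly with time, a model already used in robust location (see, e.g., [25]). We know of no earlier study of the 1-center with an arbitrary number of mixed scenarios.

In this paper, we determine the approximability of this problem on trees and on general networks.

- On any network, a point whose maximal regret is at most $2+\varepsilon$ times the optimum can be found in time polynomial in the input size $L$ and in $1/\varepsilon$ (Theorem 1). On a cycle, no constant ratio below 2 is possible unless P = NP (Theorem 5).
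- On a tree, the ratio $1+\varepsilon$ can be achieved in such time (Theorem 2). Exact solution is NP-hard on a path (Theorem 4).
- On a cycle, deciding whether the optimal regret is zero is coNP-hard (Theorem 6). Thus one can find a good site, but cannot in general estimate its regret.
- The problem can be solved exactly in time $L^{O(q)}$ (Theorem 3). Under the Exponential Time Hypothesis (ETH), none of the three hard tasks above can be done in time $f(q)L^{o(q)}$.

In the hardness results, $q$ is part of the input and numbers are written in binary.

The paper is organized as follows. Section 2 states the problem. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 works out an example, and Section 6 concludes.

## 2 Notations and problem formulation

Let $G=(V,E)$ be a connected network with nodes $v_1,\dots,v_n$, $n\ge 2$, and positive rational edge lengths. A *point* of $G$ is a node or an interior point of an edge, and $d$ is the shortest path distance. The scenarios are nonnegative rational vectors $w^1,\dots,w^q$, not all zero. Let $\Delta=\{\lambda\in\mathbb R^q_{\ge0}:\sum_s\lambda_s=1\}$. The set of mixtures is
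$$W=\Big\{w(\lambda)=\sum_s\lambda_sw^s:\lambda\in\Delta\Big\}.$$

The *cost* of a point $x$ under $w$, and the optimal cost, are
$$D(w,x)=\max_{1\le i\le n}w_i\,d(x,v_i),\qquad D^*(w)=\min_{x\in G}D(w,x).$$
The problem is to compute
$$R^*=\min_{x\in G}R(x),\qquad\text{where}\quad R(x)=\max_{w\in W}\big(D(w,x)-D^*(w)\big).\tag{1}$$
A minimizer is a *robust center*. A point $x$ is *$\alpha$-approximate* if $R(x)\le\alpha R^*$. We write $L$ for the encoding length of the instance.

We will use the regret of $x$ against a fixed rival $y$:
$$\Gamma(x,y)=\max_{w\in W}\big(D(w,x)-D(w,y)\big).$$
It is the largest, over $i$, of the values of the linear programs
$$\max\{w_i(\lambda)d(x,v_i)-r:\ \lambda\in\Delta,\ r\ge w_j(\lambda)d(y,v_j)\text{ for all }j\}.$$
It can therefore be computed in polynomial time for rational $x,y$. The definitions give
$$R(x)=\max_{y\in G}\Gamma(x,y),\qquad R(x)\le\Gamma(x,y)+R(y).\tag{2}$$

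Each edge splits into at most $n+1$ closed intervals on which every function $d(\cdot,v_i)$ is affine, with slope $\pm1$. Following [6], we call them *basic intervals*. Unlike those of [1], they do not depend on the weights. We identify a point of a basic interval with its abscissa on the edge. On a basic interval, every $D(w,\cdot)$ is convex, and hence so is $R$.

## 3 Solution method

Throughout this section we scale the scenarios so that their entries are integers in $[0,U]$, and we number them so that $w^1\neq0$. The functions $D(w,\cdot)$ and $R$ are then $U$-Lipschitz. We fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer.

### 3.1 Principle

We cannot evaluate $R$, but we can compare two points through $\Gamma$. For a finite nonempty set $Z$ of points, let $\mathrm{Select}(Z)$ be a point $x\in Z$ minimizing $\max_{y\in Z}\Gamma(x,y)$.

**Lemma 1** $R(\mathrm{Select}(Z))\le2\min_{z\in Z}R(z)$.

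**Proof:** Let $x=\mathrm{Select}(Z)$ and $z\in Z$. Then
$$\Gamma(x,z)\le\max_{y\in Z}\Gamma(x,y)\le\max_{y\in Z}\Gamma(z,y)\le R(z).$$
By (2), $R(x)\le2R(z)$. □

This triangle inequality argument is akin to the analysis of the midpoint scenario for linear costs [12, 16] and to minimum distance estimation [26]. It reduces our task to building a short list that contains a nearly optimal point. We proceed in three steps.

- On each basic interval, we start from the best point for scenario $w^1$.
- We repeatedly lay a geometric grid around the current point and move to the selected grid point.
- We make one last selection among the final grids of all basic intervals.

### 3.2 The local candidates

The next lemma fixes the finest scale of the grids. We use the standard fact that a rational linear program with a finite optimum has an optimal solution and an optimal value of polynomial encoding length [23].

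**Lemma 2** *There is a polynomial $\pi$ with the following property. Let $c$ be a rational point, of encoding length $\ell$, in a basic interval $I$, and put $\tau(c)=2^{-\pi(L+\ell)}$. If $\Gamma(c,y)>0$ for some $y\in I$, then $R(c)\ge\tau(c)$.*

**Proof:** Orient $I$ so that $y>c$. Let $A$ be the set of indices $j$ for which $d(\cdot,v_j)$ decreases on $I$. Take $w\in W$ with $D(w,y)<D(w,c)$, and let $i$ attain $D(w,c)$. For $j\notin A$ we have
$$w_jd(c,v_j)\le D(w,y)<w_id(c,v_i).$$
Consider the linear program that maximizes $\sigma$ subject to $\lambda\in\Delta$ and
$$\sigma\le w_i(\lambda)d(c,v_i),\qquad\sigma\le w_i(\lambda)d(c,v_i)-w_j(\lambda)d(c,v_j)\quad(j\notin A).$$
Its value is positive. Let $w'$ be the mixture given by an optimal solution of polynomial length. Every index attaining $D(w',c)$ belongs to $A$ and has positive weight, so $D(w',\cdot)$ strictly decreases just to the right of $c$.

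Thus $D(w',c)-\min_{x\in I}D(w',x)$ is positive. It has polynomial length, because the minimum is the value of a linear program. It is also a lower bound on $R(c)$. □

Fix a basic interval $I$, and let $c_0$ minimize $D(w^1,\cdot)$ on $I$. Put
$$\delta=\frac{\varepsilon\,\tau(c_0)}{U(U+1)},\qquad K=\lceil\log_2(U+1)\rceil .$$
For $c\in I$, define the grid
$$\Lambda(c)=I\cap\big(\{c\}\cup\{c\pm\delta(1+\varepsilon)^j:j=0,1,2,\dots\}\big).$$
Let $c_{\nu+1}=\mathrm{Select}(\Lambda(c_\nu))$ for $0\le\nu<K$. The *local candidates* of $I$ are the points of
$$Z_I=\{c_0\}\cup\Lambda(c_K).$$

**Lemma 3** *If $I$ contains a robust center $x^*$, then $Z_I$ contains a $(1+5\varepsilon)$-approximate point.*

**Proof:** If $\Gamma(c_0,x^*)\le0$, then $c_0$ is a robust center by (2). Otherwise $R(c_0)\ge\tau(c_0)$ by Lemma 2.

On $I$, the function $D(w^1,\cdot)$ is a maximum of affine functions with nonzero integer slopes. Hence
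$$|x^*-c_0|\le D(w^1,x^*)-D(w^1,c_0)\le R^*.$$
By the Lipschitz property, $R(c_0)\le(U+1)R^*$. It follows that $U\delta\le\varepsilon R^*$.

We claim that, for every $c\in I$,
$$\min_{z\in\Lambda(c)}R(z)\le R^*+\varepsilon R(c).\tag{3}$$
If $|c-x^*|<\delta$, take $z=c$, since $R(c)\le R^*+U\delta$. Otherwise the grid contains a point $z$ between $c$ and $x^*$ with $|z-c|\ge|x^*-c|/(1+\varepsilon)$. Then $z=(1-\theta)x^*+\theta c$ with $0\le\theta\le\varepsilon$, and (3) follows from the convexity of $R$.

Lemma 1 and (3) give $R(c_{\nu+1})\le2R^*+R(c_\nu)/2$. Therefore
$$R(c_K)\le4R^*+2^{-K}R(c_0)\le5R^*.$$
Applying (3) to $c_K$ completes the proof. □

### 3.3 Algorithm

**Algorithm**

1. Preprocessing
   Compute the distances between nodes and the basic intervals.
2. Local candidates
   **For all** basic intervals $I$ **do**
   compute $c_0,\dots,c_K$ and $Z_I$.
3. Approximate robust center
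   Return $\mathrm{Select}(Z)$, where $Z=\bigcup_IZ_I$.

**Theorem 1** *On any network, a $(2+\varepsilon)$-approximate solution of (1) can be found in time polynomial in $L$ and $1/\varepsilon$.*

**Proof:** By Lemmas 1 and 3, the output is $(2+10\varepsilon)$-approximate, and we may rescale $\varepsilon$.

There are at most $m(n+1)$ basic intervals, and $K$ and $\log(1/\delta)$ are polynomial. Each grid therefore has polynomially many points. Each of these is $c_0$ plus at most $K+1$ terms $\pm\delta(1+\varepsilon)^j$ with $j$ polynomially bounded, so it has polynomial length. A selection among $p$ points solves $np^2$ linear programs. □

On a tree, $D(w,\cdot)$ is convex along every path [13]. This allows us to estimate $R$ itself, and so to avoid the loss in phase 3.

**Theorem 2** *On a tree, a $(1+\varepsilon)$-approximate solution of (1), and an estimate of $R^*$ within a factor $1+\varepsilon$, can be found in time polynomial in $L$ and $1/\varepsilon$.*

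**Proof:** For $z\in Z$, let $\tilde R(z)$ be the maximum of $\Gamma(z,y)$ over $y=z$ and over all points $y$ at a distance from $z$ of the form $(1+\varepsilon)^j\tau(z)/U$, with $j\ge0$ an integer. There are at most $n$ points at each distance, so $\tilde R(z)$ is computable in polynomial time. We claim that
$$R(z)/(1+\varepsilon)\le\tilde R(z)\le R(z).$$

Only the first inequality, for $R(z)>0$, needs proof. Choose $w$ and $y$ with $R(z)=D(w,z)-D(w,y)$. By convexity, every $y'$ on the path from $z$ to $y$ satisfies
$$\Gamma(z,y')\ge R(z)\,d(z,y')/d(z,y).$$
Taking $y'$ close to $z$, Lemma 2 gives $R(z)\ge\tau(z)$. Hence $d(z,y)\ge\tau(z)/U$. So one of the tested points $y'$ lies on this path and has $d(z,y')\ge d(z,y)/(1+\varepsilon)$, which proves the claim.

By Lemma 3, a minimizer of $\tilde R$ on $Z$ is $(1+\varepsilon)(1+5\varepsilon)$-approximate. The minimum of $\tilde R$ lies between $R^*/(1+\varepsilon)$ and $(1+5\varepsilon)R^*$. It remains to rescale $\varepsilon$. □

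These proofs use $W$ only through linear programs, a bound $U$, and one nonzero integer element obtained after scaling. Theorems 1 and 2 therefore also hold for any rational polytope $W\subseteq\mathbb R^n_{\ge0}$ given by inequalities, such as intervals with linear side constraints.

For few scenarios, a general tool gives an exact solution. Consider a formula with one block of $b$ quantified real variables, two free variables, and $s$ integer polynomials of degree at most two. Its quantifiers can be eliminated in time $s^{O(b)}$ times a polynomial in its length [21].

**Theorem 3** *On any network, a robust center and $R^*$ can be computed exactly, as real algebraic numbers, in time $L^{O(q)}$.*

**Proof:** Fix a basic interval $I$ and let $x\in I$. We have $R(x)>r$ if and only if there exist $\lambda\in\Delta$ and an abscissa $y$ such that, for some basic interval $J$ containing $y$ and some $i$,
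$$w_i(\lambda)d(x,v_i)-w_j(\lambda)d(y,v_j)>r\quad\text{for all }j.$$
This formula has $q+1$ quantified variables and polynomially many polynomials of degree at most two. Quantifier elimination describes the epigraph of $R$ over $I$ in time $L^{O(q)}$. A cylindrical algebraic decomposition, which takes polynomial time in two variables [11], yields a lowest point of this epigraph. We keep the best point over all $I$. □

## 4 Lower bounds

We reduce from LIST CLIQUE. An instance consists of a simple graph on $\{0,\dots,N-1\}$ and nonempty lists of vertices $A_1,\dots,A_k$, with $k\le N$. It is *positive* if there are pairwise adjacent vertices $j_i\in A_i$, and *negative* otherwise. This problem contains CLIQUE. So it is NP-hard, and under ETH it has no $f(k)N^{o(k)}$ algorithm for any computable $f$ [10].

### 4.1 Encoding a clique in a mixture

We first build a polytope that touches a parabola exactly when the instance is positive. This device goes back to Pardalos and Vavasis [19] and Matsui [18], and Matsui's result was recently applied to parametric linear programs in [9]. We need a robust version in dimension $O(k)$ with a single concave square. The concave programs of [3] have dimension $2k$, but $k$ concave directions. Our construction is a deformed product in the spirit of [2].

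**Lemma 4** *Let $q=2k+1$. From an instance of* LIST CLIQUE*, one can compute in polynomial time affine functions $X,Y,g_1,\dots,g_h:\Delta\to[-1,1]$ and a rational $\gamma\in(0,1]$ with the following properties. Put $g=\max(0,g_1,\dots,g_h)$ and $P=Y-X^2+g$.*

*(a) $P\ge0$ on $\Delta$.*

*(b) If the instance is positive, some $\lambda\in\Delta$ has $g=0$ and $Y=X^2$.*

*(c) If the instance is negative, $P\ge\gamma$ on $\Delta$.*

**Proof:** Let $M=kN^2$ and $B=32M$. Starting from $X_0=Y_0=0$, define for $1\le i\le k$ the affine functions
$$x_i=M\lambda_i,\quad z_i=M\lambda_{k+i},\quad u_i=X_{i-1}/B,\quad X_i=x_i+u_i,\quad Y_i=z_i+Y_{i-1}/B^2 .$$
By induction, $0\le X_i\le2M$ and $0\le u_i\le1/16$ on $\Delta$. Put $r_i=z_i-x_i^2-2x_iu_i$. Then $Y_i-X_i^2=r_i+(Y_{i-1}-X_{i-1}^2)/B^2$, so
$$Y_k-X_k^2=\sum_{i=1}^k\beta_ir_i,\qquad\beta_i=B^{-2(k-i)},\qquad\sum_i\beta_i\le2.\tag{4}$$

For $j\in\{0,\dots,M\}$, consider the affine function
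$$\sigma_{ij}=z_i-2jx_i+j^2-2ju_i=r_i+(x_i-j)^2+2(x_i-j)u_i.\tag{5}$$
We use the following linear inequalities:

- (S1) $\sigma_{ij}\ge\pm\frac34(x_i-j)$, for all $i,j$;
- (S2) $\sigma_{ij}\ge\frac34$, whenever $j\notin A_i$;
- (S3) $\sigma_{ij}+\sigma_{i'j'}\ge\frac34$, whenever $i\ne i'$ and $j,j'$ are equal or nonadjacent vertices.

Write them as $g'_l\le0$ for $1\le l\le h$. Let $\xi=\max(0,g'_1,\dots,g'_h)$ and $P'=Y_k-X_k^2+3\xi$.

Fix $\lambda\in\Delta$. Let $j_i$ be an integer nearest to $x_i$, and let $e_i=|x_i-j_i|\le1/2$. By (S1) and (5),
$$\tfrac34e_i-\xi\le\sigma_{ij_i}\le r_i+\tfrac58e_i.\tag{6}$$
Hence $r_i+\xi\ge e_i/8\ge0$. By (4),
$$P'\ge\xi+\sum_i\beta_i(r_i+\xi)\ge0 .$$

Suppose that $P'<\gamma':=B^{-2k}/20$. Then $\xi<1/20$, and $r_i+\xi<1/20$ for all $i$. By (6),
$$\sigma_{ij_i}\le r_i+5(r_i+\xi)<6/20 .$$
The left-hand side of every inequality (S2) or (S3) is at least $3/4-\xi>14/20$. So none of these inequalities involves only functions $\sigma_{ij_i}$. Hence $j_i\in A_i$ for all $i$, and these vertices are pairwise adjacent. The instance is positive.

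Conversely, let $j_1,\dots,j_k$ be a solution. Set successively $x_i=j_i$ and $z_i=j_i^2+2j_iu_i$. Since $x_i+z_i\le N^2$, this defines a point of $\Delta$. At this point $r_i=0$, so $Y_k=X_k^2$. Moreover, (5) gives $\sigma_{ij}\ge\frac78|j_i-j|$, so (S1)–(S3) hold.

Finally, let $C\ge1$ be an integer bounding $|X_k|$, $|Y_k|$ and all $|3g'_l|$ at the vertices of $\Delta$. Take $X=X_k/C$, $Y=Y_k/C^2$, $g_l=3g'_l/C^2$ and $\gamma=\gamma'/C^2$. Then $P=P'/C^2$. □

Lemma 4 remains true if $\gamma$ is decreased.

We now turn these functions into node weights. For a rational $\varepsilon\in(0,1/10]$, put
$$\eta=\varepsilon\gamma/41,\qquad\rho=\eta^2\gamma,\qquad\text{so that}\quad41\eta^3=\varepsilon\rho .$$
The *gadget* consists of the following nodes on the real line:

- a node at $-1$, of weight $\omega_-=1-\eta X+\eta^2Y$;
- a node at $+1$, of weight $\omega_+=1+\eta X+\eta^2Y$;
- for $1\le l\le h$, two nodes at $\pm p_l$, where $p_l=1+l/(10h)$, each of weight $f_l/p_l$ with $f_l=1+g_l/20-\eta$.

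These weights are affine in $\lambda$. They are thus the mixtures of the $2k+1$ scenarios given by the vertices of $\Delta$. All weights lie in $(0,1.05]$, and $\omega_\pm\ge0.99$. Let $F(\lambda,t)$ be the largest weighted distance from $t\in\mathbb R$ to a node of the gadget. Clearly $F(\lambda,t)\le1.05(1+|t|)$.

**Lemma 5**

*(a) $F(\lambda,t)\ge1-\varepsilon\rho$ for all $\lambda$ and $t$.*

*(b) If the instance is positive, then $F(\lambda,t)\le1+\varepsilon\rho$ for some $\lambda$ and some $t$ with $|t|\le\eta$.*

*(c) If the instance is negative, then $F(\lambda,t)\ge1+\rho-\varepsilon\rho$ for all $\lambda$ and $t$.*

**Proof:** At $t_0=\eta X$, the nodes $-1$ and $+1$ contribute
$$\omega_-(1+t_0)=1+\eta^2(Y-X^2)+\eta^3XY,\qquad\omega_+(1-t_0)=1+\eta^2(Y-X^2)-\eta^3XY.$$
Moving away from $t_0$ increases one of these two contributions. So $F\ge1+\eta^2(Y-X^2)-\eta^3$ for all $t$.

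The pair $\pm p_l$ contributes $f_l(1+|t|/p_l)$. If $g\ge40\eta$, some $f_l$ is at least $1+\eta$, and $F\ge1+\rho$. If $g<40\eta$, the previous bound gives $F\ge1+\eta^2P-41\eta^3$. With Lemma 4, this proves (a) and (c).

For (b), take $\lambda$ as in Lemma 4(b) and $t=t_0$. The nodes $\pm1$ contribute at most $1+\eta^3$, and the others at most $(1-\eta)(1+\eta)$. □

### 4.2 The path

**Theorem 4** *On a path with positive weights, it is NP-hard to find the edge that contains the robust center, even when this center is unique. Under ETH, this cannot be done in time $f(q)L^{o(q)}$.*

**Proof:** Take the gadget with $\varepsilon=1/10$ and add three nodes:

- $b_1$ at $0$, of weight 10;
- $b_2$ at $1/5+\rho/40$, of weight 1;
- $b_3$ at $3/5$, of weight 1.

Join consecutive nodes to form a path. Add one more scenario, equal to the first except that $b_3$ has weight 10. Thus $q=2k+2$. In every mixture, the gadget has the weights of some $\lambda\in\Delta$, and $b_3$ has a weight $\omega\in[1,10]$.

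Let $\kappa=\min_{w\in W}D^*(w)$. When $\omega=1$ and $|t|\le\eta$, the three new nodes contribute less than 1. By Lemma 5, $\kappa<1+\rho/2$ for a positive instance and $\kappa>1+\rho/2$ for a negative one. In both cases $0.99\le\kappa\le1.05$, the upper bound coming from $t=0$.

Every point is at distance at least $0.3$ from $b_1$ or from $b_3$, so $D^*(w)\ge0.3\,\omega$. Under the added scenario $D^*=3$, attained at $t=0.3$. Using $b_1$ under a mixture that attains $\kappa$, and $b_3$ under the added scenario, we get
$$R(t)\ge\max(10t-\kappa,\ 3-10t).\tag{7}$$
The right-hand side has the unique minimizer $\bar t=(3+\kappa)/20\in[0.19,0.21]$, where its value is $(3-\kappa)/2>0.9$.

Equality holds in (7) at $\bar t$. Indeed, for any $w\in W$, the weighted distance from $\bar t$ to a node exceeds $D^*(w)$ by at most:

- $10\bar t-\kappa$, for $b_1$;
- $\omega(0.6-\bar t)-0.3\,\omega\le3-10\bar t$, for $b_3$;
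- $1.05\cdot1.21-0.99<0.3$, for any other node.

So $\bar t$ is the unique robust center. It lies strictly to the left of $b_2$ for a positive instance, and strictly to the right for a negative one. Since $q=2k+2$ and $L=N^{O(1)}$, both claims follow. □

### 4.3 The cycle

To obtain the ratio 2, we place two instances on one cycle, in such a way that any good site points to a negative one. We then use self-reducibility, as in Selman's argument on P-selective sets [24].

**Theorem 5** *Let $\alpha<2$ be a constant. Unless P = NP, no polynomial algorithm finds an $\alpha$-approximate solution of (1) on cycles with positive weights. Under ETH, no algorithm does so in time $f(q)L^{o(q)}$.*

**Proof:** Choose $\varepsilon\le1/10$ with $\alpha<(2-\varepsilon)/(1+\varepsilon)$. Let $\mathcal I_0,\mathcal I_1$ be two instances with the same $k$. Build their gadgets with a common $\gamma$, hence with a common $\eta$ and $\rho$.

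*The network.* On a circle of length $2.4$, mark four equally spaced *anchors* $o_0,a_0,o_1,a_1$. The *sector* of an anchor is the set of points within distance $0.3$ of it. Positions relative to an anchor are signed arc lengths.

Place the nodes of gadget $i$ at their positions relative to $o_i$. Place two further nodes at positions $\pm1$ relative to $a_i$. The nodes belonging to an anchor lie within $0.2$ of its antipode, so all nodes are distinct. They turn the circle into a cycle.

Consider a point at position $t$ relative to an anchor, with $|t|\le1.2$. The farther of the two nodes $\pm p$ of this anchor, where $1\le p\le1.1$, is at distance $\min(p+|t|,\,2.4-p-|t|)$. We note three facts.

- (F1) If $|t|\le0.1$, the distances to the nodes of the anchor are the same as on the line.
- (F2) If $0.1\le|t|\le0.3$, one of its nodes $\pm1$ is at distance at least $1.1$.
- (F3) If $|t|\ge0.55$, all its nodes are at distance at most $0.85$.

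*The scenarios.* There are two groups $S_0,S_1$ of $2k+1$ scenarios each. Under the scenarios of $S_i$:

- gadget $i$ takes the weights of its own scenarios;
- all nodes of the other gadget have weight $1.1$;
- the nodes of $a_i$ have weight $1+2\rho$, and those of $a_{1-i}$ have weight $1+\rho$.

All weights are at most $1.1$. By (F3), at a point within $0.05$ of an anchor, the nodes of the other anchors contribute less than 1.

*Costs.* Let $w$ be a mixture with total mass $\mu_i$ on $S_i$. By (F1) and (F2), every $x$ in the sector of $a_i$ satisfies
$$D(w,x)\ge D(w,a_i)=1+\rho+\rho\mu_i.\tag{8}$$

Put $\phi_i=1-\varepsilon\rho$ if $\mathcal I_i$ is positive, and $\phi_i=1+\rho-\varepsilon\rho$ otherwise. We claim that every $x$ in the sector of $o_i$ satisfies
$$D(w,x)\ge\phi_i+4\rho\mu_{1-i}.\tag{9}$$
Let $t$ be the position of $x$. If $|t|\ge0.1$, then (F2) gives $D(w,x)\ge0.99\cdot1.1>1+5\rho$.

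If $|t|\le0.1$, let $\lambda$ be the normalized restriction of the mixture to $S_i$, chosen arbitrarily if $\mu_i=0$. Since $1.1\ge1.05(1+5\rho)$, the weights of gadget $i$ under $w$ are at least $1+5\rho\mu_{1-i}$ times its weights at $\lambda$. By (F1) and Lemma 5, $D(w,x)\ge(1+5\rho\mu_{1-i})\phi_i$. This proves (9), as $\phi_i\ge0.8$.

*Regrets.* Suppose that $\mathcal I_0$ is positive and $\mathcal I_1$ is negative. By (8) and (9), $D^*(w)\ge1+\rho\mu_1-\varepsilon\rho$ for every $w$. Hence
$$R^*\le R(a_1)\le(1+\varepsilon)\rho .$$

Lemma 5(b) gives a mixture with $\mu_0=1$ and $D^*\le1+\varepsilon\rho$. By (8), $R\ge(2-\varepsilon)\rho$ on the sector of $a_0$.

Under a scenario of $S_{1-i}$, every point in the sector of $o_i$ costs at least $1+(4-\varepsilon)\rho$, whereas $a_i$ costs $1+\rho$. So $R\ge(3-\varepsilon)\rho$ on the sectors of $o_0$ and $o_1$.

Every $\alpha$-approximate point therefore lies in the sector of $a_1$. Symmetrically, if $\mathcal I_1$ is positive and $\mathcal I_0$ is negative, every such point lies in the sector of $a_0$. These two sectors are disjoint.

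*Deciding* LIST CLIQUE. While some list has more than one vertex, split it into two halves, which gives instances $\mathcal I_0$ and $\mathcal I_1$. Run the approximation algorithm on the cycle built from them. Keep $\mathcal I_0$ if the output lies in the sector of $a_1$, and keep $\mathcal I_1$ otherwise.

If exactly one half is positive, that half is kept. So the answer is always preserved. After at most $k\lceil\log_2N\rceil$ rounds, all lists are singletons and the answer can be read off. Every call has $q=4k+2$ and $L=N^{O(1)}$. □

**Theorem 6** *On a cycle with positive weights, deciding whether $R^*=0$ is coNP-hard, and under ETH it cannot be done in time $f(q)L^{o(q)}$. The same holds for deciding whether $R(x)=0$ for a given point $x$. Unless P = NP, neither value can be approximated within any factor in polynomial time.*

**Proof:** Use the previous construction with $\mathcal I_0=\mathcal I_1$ and $\varepsilon=1/10$. Give the nodes of $a_0$ and $a_1$ the weight $1+\rho/2$ in all scenarios. Then (9) still holds, and (8) becomes $D(w,x)\ge D(w,a_i)=1+\rho/2$.

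If the instance is negative, $a_0$ is optimal under every mixture, so $R(a_0)=R^*=0$.

If it is positive, Lemma 5(b) gives $R\ge\rho/2-\rho/10$ on the sectors of $a_0$ and $a_1$. On the sector of $o_i$, a scenario of $S_{1-i}$ gives $R\ge4\rho-\rho/10-\rho/2$. Hence $R(a_0)\ge R^*>0$. □

## 5 An illustrative example

Consider a path with nodes at abscissas $0$, $11$ and $21$, and the two scenarios of Table 1.

| weights | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|
| $s_1$ | 20 | 2 | 0 |
| $s_2$ | 20 | 0 | 1 |

Table 1: Node weights of the example

The point $x=1$ is the absolute center under both scenarios. It is therefore the solution of the discrete model of [1], with zero regret.

Under the mixture $(20,2\lambda,1-\lambda)$, the center $y\le1$ solves
$$20y=\max\{2\lambda(11-y),\,(1-\lambda)(21-y)\}.$$
The leftmost center $y_0$ is obtained when the two terms of the maximum are equal, that is, when
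$$\frac{10y_0}{11-y_0}+\frac{20y_0}{21-y_0}=1,\qquad y_0=\frac{231-10\sqrt{462}}{31}\approx0.518 .$$

Under a mixture with center $y$, a point $x\ge y$ has regret $20(x-y)$. A point $x<y$ has regret at most $2(y-x)$, with equality under $s_1$. Hence
$$R(x)=\max\{20(x-y_0),\,2(1-x)\}.$$
The robust center is the irrational point $x^*=(1+10y_0)/11\approx0.562$, and $R^*\approx0.876$. The discrete solution has $R(1)=11R^*$.

More generally, place the nodes at $0$, $T+1$ and $2T+1$, and give $v_1$ the weight $2T$. The same computation gives $R(1)=(T+1)R^*$. So solving the discrete model gives no guarantee against mixtures, even with three nodes and two scenarios.

## 6 Conclusions

For costs that are affine in the data, protecting a decision against a list of scenarios also protects it against their mixtures. For the 1-center, mixtures change both the solution and the complexity. The problem becomes NP-hard on a path, but it can be approximated arbitrarily well on trees. On general networks, assuming P ≠ NP, its approximation threshold is exactly 2, and a single cycle already forces this threshold.

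Two questions remain open. Our results do not decide whether the ratio 2 itself can be attained in polynomial time. Our reductions also use weights that differ by exponentially small amounts, so the complexity for polynomially bounded integer data is not settled.

## References

[1] ALOULOU M.A., KALAÏ R., and VANDERPOOTEN D. Minmax regret 1-center problem on a network with a discrete set of scenarios. Research report, LAMSADE, Université Paris-Dauphine.

[2] AMENTA N. and ZIEGLER G.M. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[3] ARI C. and HILDEBRAND R. Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851, 2026.

[4] AVERBAKH I. Complexity of robust single facility location problems on networks with uncertain edge lengths. *Discrete Applied Mathematics*, 127:505–522, 2003.

[5] AVERBAKH I. and BERMAN O. Minimax regret p-center location on a network with demand uncertainty. *Location Science*, 5:247–254, 1997.

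[6] AVERBAKH I. and BERMAN O. Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing*, 12:104–110, 2000.

[7] BECKER Y., HALFFMANN P., and SCHÖBEL A. Exact transformation of uncertainty sets for minmax regret robust optimization. arXiv:2612.05257, 2026.

[8] BHATTACHARYA B., KAMEDA T., and SONG Z. Minmax regret 1-center algorithms for path/tree/unicycle/cactus networks. *Discrete Applied Mathematics*, 195:18–30, 2015.

[9] BOVEROUX L., CARVALHO M., LODI A., and LOUVEAUX Q. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.

[10] CHEN J., HUANG X., KANJ I.A., and XIA G. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72:1346–1367, 2006.

[11] COLLINS G.E. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Computer Science*, 33:134–183, 1975.

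[12] CONDE E. A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. *Operations Research Letters*, 38:326–327, 2010.

[13] DEARING P.M., FRANCIS R.L., and LOWE T.J. Convex location problems on tree networks. *Operations Research*, 24:628–642, 1976.

[14] HAKIMI S.L. Optimum locations of switching centers and the absolute centers and medians of a graph. *Operations Research*, 12:450–459, 1964.

[15] KARIV O. and HAKIMI S.L. An algorithmic approach to network location problems. I: The p-centers. *SIAM Journal on Applied Mathematics*, 37:513–538, 1979.

[16] KASPERSKI A. and ZIELIŃSKI P. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97:177–180, 2006.

[17] KOUVELIS P. and YU G. *Robust Discrete Optimization and its Applications*. Kluwer, 1997.

[18] MATSUI T. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

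[19] PARDALOS P.M. and VAVASIS S.A. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

[20] PUERTO J., RODRÍGUEZ-CHÍA A.M., and TAMIR A. Minimax regret single-facility ordered median location problems on networks. *INFORMS Journal on Computing*, 21:77–87, 2009.

[21] RENEGAR J. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13:255–352, 1992.

[22] SAVAGE L.J. The theory of statistical decision. *Journal of the American Statistical Association*, 46:55–67, 1951.

[23] SCHRIJVER A. *Theory of Linear and Integer Programming*. Wiley, 1986.

[24] SELMAN A.L. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13:55–65, 1979.

[25] VAIRAKTARAKIS G.L. and KOUVELIS P. Incorporation dynamic aspects and uncertainty in 1-median location problems. *Naval Research Logistics*, 46:147–168, 1999.

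[26] YATRACOS Y.G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.

[27] YU H.-I., LIN T.-C., and WANG B.-F. Improved algorithms for the minmax-regret 1-center and 1-median problems. *ACM Transactions on Algorithms*, 4(3), 2008.
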